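# A SHARP ERROR BOUND UNDER GAUSSIAN NOISE IN COSTS AND MEASUREMENTS, AND THE SMOOTHED COMPLEXITY OF $\ell_1$-MINIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the smoothed complexity of a first-order penalty method for $\min\{f(x)+c^Tx+g(Ax-b)\}$. The closed convex functions $f,g$ and the matrix $A$ are arbitrary and are not perturbed. Only $b$ and $c$ carry Gaussian noise, of standard deviation $\sigma$. The main theorem is an error bound for all monotone inclusions with a Gaussian right-hand side. Fix a compact convex set $Z$ of Gaussian width $\omega(Z)$. With probability at least $1-p$, if a solution lies in $Z$, then its distance from any point of $Z$ is at most $400\,\omega(Z)/(\sigma p)$ times the residual of that point. The bound is sharp up to the constant in every dimension. As an application, take any $m\times n$ matrix of full row rank and condition number $\kappa$, and perturb both the measurements and the weights of the $\ell_1$-norm at a small relative level $\sigma$. With probability at least $1-p$, the method solves the perturbed $\ell_1$-minimization problem to accuracy $\epsilon$ with $\tilde{\mathcal O}\big(\kappa\sqrt{mn}\,(\sigma p)^{-1}\ln(1/\epsilon)\big)$ matrix-vector products and $\mathcal O(n)$ memory.

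## 1. Introduction

This paper studies the cost of high accuracy in first-order methods for the $\ell_1$-minimization problem

$$\min_{x\in\mathbb R^n}\|x\|_1\ \text{ subject to }\ Ax=b, \tag{1.1}$$

and, more generally, for

$$\min_{x\in\mathbb R^n}F(x),\qquad F(x)=f(x)+c^Tx+g(Ax-b). \tag{1.2}$$

Here $A\in\mathbb R^{m\times n}$, and $f,g$ are closed proper convex functions with computable proximal maps. In compressed sensing $A$ is typically a partial cosine, wavelet or tomographic transform. It can be applied quickly but is too large to store, and its rows may not be orthogonal.

Aybat and Iyengar [5] designed the smoothed penalty algorithm (SPA) for this setting. Using Nesterov's smoothing [23], it finds an $\epsilon$-feasible and $\epsilon$-optimal point of (1.1) in $\tilde{\mathcal O}(\epsilon^{-3/2})$ iterations. Their augmented Lagrangian method [6] needs $\mathcal O(\epsilon^{-1})$. For the related matrix games, Karmarkar, O'Carroll and Sidford [17] obtain $\tilde{\mathcal O}(\epsilon^{-2/3})$ matrix-vector products. In the experiments of [5], however, each additional digit costs about the same number of iterations.

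Linear rates are known for the recovery of sparse signals from suitable random matrices, see e.g. [24]. Beyond that regime they are usually derived from an error bound

$$\text{distance to the solution}\ \le\ \lambda\cdot\text{residual of the optimality conditions}, \tag{1.3}$$

or from a similar condition number [4, 12, 13, 16, 25, 30]. The difficulty is to bound $\lambda$, which can be arbitrarily large for a problem with two variables. Mignot [20] showed that monotone operators are differentiable almost everywhere. Consequently (1.3) holds locally for almost every solvable instance $(b,c)$, but this gives no value for $\lambda$.

Polynomial bounds are available when the matrix itself is random. Xiong [29] shows that, in a planted model of linear programming with $m$ not too close to $n$, the restarted primal-dual hybrid gradient method finds the optimal basis in $\tilde{\mathcal O}(n^{2.5}m^{0.5})$ iterations for sub-Gaussian matrices and $\tilde{\mathcal O}(n^{2.5})$ for Gaussian ones. Anagnostides and Sandholm [3] prove a polynomial bound for zero-sum games in the smoothed model of Spielman and Teng [27], where every matrix entry is perturbed. Such a perturbation destroys both fast transforms and sparsity.

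We leave $A$ untouched and perturb only the costs and the right-hand side. Our results are the following.

(a) For every monotone inclusion with a Gaussian right-hand side and every fixed compact convex set $Z$, with probability at least $1-p$, the bound (1.3) holds on $Z$ with $\lambda=400\,\omega(Z)/(\sigma p)$, provided a solution lies in $Z$. No smoothness or polyhedrality is assumed, and the dimension enters only through the Gaussian width $\omega(Z)$. The bound is sharp up to the constant. See Theorem 2.1.

(b) A recentered variant of SPA converges linearly on the perturbed problem (1.2), with condition number $\mathcal O(1+\|A\|_2\,\omega(Z)/(\sigma p))$, when the solution lies within a prescribed distance of the starting point. The algorithm needs to know none of $\sigma$, $Z$, $p$ and $\epsilon$. For bounded primal and dual domains we also bound the expected iteration count. See Theorem 2.5.

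(c) For $\ell_1$-minimization with perturbed weights and measurements, $\tilde{\mathcal O}(\kappa\sqrt{mn}\,(\sigma p)^{-1}\ln(1/\epsilon))$ iterations suffice for every matrix of full row rank and condition number $\kappa$. The signal need not be sparse, and the constraint may be relaxed to $\|Ax-b\|_q\le\delta$ with $q=1,2,\infty$. Suppose $A$ is a fast transform, $m$ is proportional to $n$, and $\kappa$, $1/\sigma$ and $1/p$ are polylogarithmic. Then each digit costs $\tilde{\mathcal O}(n^2)$ operations, which up to logarithms is the cost of writing $A$ down. See Theorem 3.1.

(d) Linear, second-order cone and semidefinite programs with perturbed $(b,c)$ need $\tilde{\mathcal O}((m+n)/(\sigma p))$ iterations per digit, when $\|A\|_2$ and the root-mean-square entry of the primal-dual solution are bounded. See Section 4, which also treats matrix games.

These results concern the perturbed instance, in exact arithmetic. Sharpness refers to the error bound, and we claim no lower bound for all algorithms. The gain in (c) is in time and memory, since $m$ products already suffice to read the matrix. Our model does not contain the planted model of [29].

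Theorem 2.1 can be viewed as a continuous form of the isolation lemma [9, 22]. Its proof uses Minty's parametrization [21], on which Alberti and Ambrosio [1] base their estimates for monotone maps in fixed dimension. One step is a standard estimate for the Wills functional [28]. Semigroup maximal functions were used by Ambrosio, Bruè and Trevisan [2] to obtain dimension-free Lipschitz estimates for Sobolev functions. Related uses of random perturbations include the averaged bound of Lee, Sidford and Vempala [19] on the variation of convex gradients, exact regularization with Gaussian costs [14], and analyses of the simplex method with a perturbed right-hand side [7, 18]. To our knowledge, the step that is new here is the comparison (2.8), which turns one violation of (1.3), in any direction, into a constant excess of volume.

Section 2 presents the algorithm, the error bound and the complexity result. Section 3 applies them to $\ell_1$-minimization and noisy recovery. Section 4 covers conic programs and games.

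## 2. A recentered smoothed penalty method

We write $\|\cdot\|$ for the Euclidean norm and $x(i)$ for the $i$-th component of $x$. Constants in $\mathcal O(\cdot)$ are absolute. The Gaussian width of a nonempty compact set $Z\subset\mathbb R^N$ is

$$\omega(Z)=\mathbb E\max_{z\in Z}\xi^Tz,\qquad \xi\sim\mathcal N(0,I_N).$$

A Euclidean ball of radius $r$ has width at most $r\sqrt N$, and an $\ell_1$-ball of radius $r$ has width at most $r\sqrt{2\ln(2N)}$. The width of a product is the sum of the widths.

Let $g^*$ be the conjugate of $g$. The Lagrangian of (1.2) is

$$\mathcal L(x,y)=f(x)+c^Tx+y^T(Ax-b)-g^*(y). \tag{2.1}$$

Its saddle points are the points $z=(x,y)$ with $0\in T(z)$, where

$$T(z)=T_0(z)+(c,b),\qquad T_0(x,y)=\big(\partial f(x)+A^Ty\big)\times\big(\partial g^*(y)-Ax\big). \tag{2.2}$$

A set $\Gamma\subset\mathbb R^N\times\mathbb R^N$ is *monotone* if $(v-v')^T(z-z')\ge0$ for all $(v,z),(v',z')\in\Gamma$. The graphs of $T_0$ and $T$ are monotone.

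Fix $L>0$ with $L\ge\|A\|_2$. Given a center $\hat z=(\hat x,\hat y)$ and $0<\mu\le L$, we smooth the penalty $g(Ax-b)$ to

$$P_\mu(x)=\max_y\Big\{y^T(Ax-b)-g^*(y)-\frac\mu2\|y-\hat y\|^2\Big\}. \tag{2.3}$$

The maximizer $y(x)$ is given by the proximal map of $g^*$. The gradient $\nabla P_\mu(x)=A^Ty(x)$ is Lipschitz with constant $L^2/\mu$ [23]. For $g=\|\cdot\|_2$ and $\hat y=0$, this is the penalty used in [5]. The subproblem is to minimize

$$Q(x)=f(x)+c^Tx+\frac\mu2\|x-\hat x\|^2+P_\mu(x). \tag{2.4}$$

The procedure $\mathrm{STEP}(\hat z,\mu)$ runs $\lceil23L/\mu\rceil$ iterations of the accelerated proximal gradient method of [8] on $Q$, from $\hat x$ and with step size $\mu/(2L^2)$. It returns $z^+=(x^+,y(x^+))$, where $x^+$ is the last iterate. Throughout, an *iteration* means one of these inner iterations. It costs one product with each of $A$ and $A^T$, two proximal maps, and $\mathcal O(m+n)$ further operations.

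The recentered smoothed penalty algorithm (RSPA) is shown in Figure 2.1. It is an inexact form of Rockafellar's proximal method of multipliers [26], in which $\mu$ is halved whenever the steps fail to contract. It can be stopped at any time.

```
input: starting point z_0, bound L ≥ ||A||_2
μ ← L,  d_min ← ∞
repeat                                    /* one round */
    z ← z_0,  d ← ∞
    loop
        z⁺ ← STEP(z, μ)
        if ||z⁺ − z|| > d/2 then exit loop
        d ← ||z⁺ − z||,  z ← z⁺           /* accepted step */
        if d < d_min then d_min ← d,  z_sol ← z
    μ ← μ/2
output when stopped: z_sol
```

FIG. 2.1. *The recentered smoothed penalty algorithm (RSPA)*

The analysis rests on the following theorem.

**THEOREM 2.1.** *Let $Z\subset\mathbb R^N$ be nonempty, compact and convex, and let $\Gamma\subset\mathbb R^N\times Z$ be monotone. Let $v\sim\mathcal N(\bar v,\sigma^2I_N)$ and $\lambda>0$. With probability at least*

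$$1-\frac{400\,\omega(Z)}{\sigma\lambda},$$

*there exists $z^*\in Z$ such that*

$$\|z'-z^*\|\le\lambda\|v'-v\|\qquad\text{for all }(v',z')\in\Gamma. \tag{2.5}$$

**Remark 2.1.**

1. If (2.5) holds and $(v,z)\in\Gamma$, then $z=z^*$.
2. The theorem is sharp up to the constant for all $N$, $\sigma$ and $\lambda$. Take $\bar v=0$, $Z=[-1,1]^N$ and $\Gamma=\{(v,z):z\in\partial\|v\|_1\}$, so that $\omega(Z)=\sqrt{2/\pi}\,N$. If $0<|v(i)|<2/\lambda$ for some $i$, then setting $v(i)$ to zero and reversing the sign of $z^*(i)$ violates (2.5). This has probability at least an absolute constant times $\min\{1,N/(\sigma\lambda)\}$.

*Proof.* We use three classical results.

(i) *The Debrunner–Flor theorem* [11]. If $\Gamma\subset\mathbb R^N\times Z$ is monotone and $\psi:Z\to\mathbb R^N$ is continuous, then $\Gamma\cup\{(\psi(z),z)\}$ is monotone for some $z\in Z$.

(ii) *Gaussian concentration* [10, Theorem 5.5]. If $h$ is $r$-Lipschitz, then $\mathbb Ee^{h(\xi)}\le\exp(\mathbb Eh(\xi)+r^2/2)$.

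(iii) *Hopf's maximal inequality* [15]. If a Markov operator $U$ preserves a probability measure $\gamma$, then for integrable $\psi\ge0$ and $\alpha>0$,

$$\gamma\Big\{\sup_{k\ge1}\frac1k\sum_{j=0}^{k-1}U^j\psi>\alpha\Big\}\le\frac1\alpha\int\psi\,d\gamma .$$

Monotonicity is preserved by translating either variable or multiplying it by a positive number. Replace $v$ by $(v-\bar v)/\sigma$ and $z$ by $16z/(\sigma\lambda)$, and then translate $Z$. We may thus assume that $v$ has the standard Gaussian law $\gamma$, that $\lambda=16$, and that $0\in Z$. Write $\omega=\omega(Z)$.

Call $v$ *bad* if no $z^*\in Z$ satisfies (2.5). The bad set is open, because $Z$ is compact. Since $16\cdot22\le400$, it suffices to show that its measure is at most $22\omega$. We may assume $\omega\le1/20$. A segment of length $\ell$ has width $\ell/\sqrt{2\pi}$, so

$$\operatorname{diam}Z\le\sqrt{2\pi}\,\omega<1 .$$

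*Step 1: a nonnegative measure of small mass.* Enlarging $\Gamma$ can only enlarge the bad set. By Zorn's lemma we may therefore take $\Gamma$ maximal among the monotone subsets of $\mathbb R^N\times Z$. Applying (i) with $\psi(z)=q-z$ shows that every $q\in\mathbb R^N$ can be written as $q=v+z$ with $(v,z)\in\Gamma$. Two such representations satisfy

$$\|q-q'\|^2\ge\|v-v'\|^2+\|z-z'\|^2 .$$

Hence $J(q)=v$ defines a $1$-Lipschitz map on $\mathbb R^N$. Applying (i) with constant $\psi$ shows that $J$ is onto.

A $1$-Lipschitz map does not increase volume, and $E=J(J^{-1}E)$ for every Borel set $E$. Thus $\operatorname{vol}(J^{-1}E)\ge\operatorname{vol}(E)$. Moreover $J^{-1}E\subset E+Z$. The image of Lebesgue measure under $J$ is therefore $\operatorname{vol}+\eta$, where $\eta$ is a locally finite *nonnegative* measure.

Let $\phi_s$ be the density of $\mathcal N(0,sI_N)$, and let $h(q)=\max_{z\in Z}q^Tz$. Since $q-J(q)\in Z$, we have $\phi_1(J(q))\le\phi_1(q)e^{h(q)}$. The function $h$ is Lipschitz with constant $\sqrt{2\pi}\,\omega$. By (ii),

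$$M:=\int\phi_1\,d\eta=\int\phi_1(J(q))\,dq-1\le e^{\omega+\pi\omega^2}-1\le\frac65\,\omega. \tag{2.6}$$

*Step 2: the maximal inequality.* For $t>0$ put $s=1-e^{-2t}$. The Ornstein–Uhlenbeck operator $U_t$ has transition density $\phi_s(v'-e^{-t}v)$ and preserves $\gamma$. Define

$$\psi_t(v)=\int\phi_s(v'-e^{-t}v)\,\eta(dv')=\int\phi_s\big(J(q)-e^{-t}v\big)\,dq-1 .$$

Then $\psi_t\ge0$. Tonelli's theorem gives $\int\psi_t\,d\gamma=M$ and $U_u\psi_t=\psi_{t+u}$. For $u>0$, applying (iii) to $U_u$ and $\psi_u$ yields

$$\gamma(E_u)\le5M,\qquad E_u=\Big\{v:\ \sup_{k\ge1}\frac1k\sum_{j=1}^k\psi_{ju}(v)>\frac15\Big\}. \tag{2.7}$$

By Fatou's lemma, $E=\liminf_{i\to\infty}E_{1/i}$ satisfies $\gamma(E)\le5M\le6\omega$.

*Step 3: a comparison of Gaussian densities.* Let $H(v)=h(v)+h(-v)$. Then $H\ge0$, $\int H\,d\gamma=2\omega$, and $|v^T(z-z')|\le H(v)$ for all $z,z'\in Z$.

Fix $v$ and $t$, and put $a=e^{-t}v$. Let $(v',z')\in\Gamma$. For any $q\in\mathbb R^N$, set $\Delta=q-J(q)-z'$, which is a difference of two points of $Z$. Then

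$$
\begin{aligned}
\|q-z'-a\|^2={}&\|J(q)-a\|^2+2\big(J(q)-v'\big)^T\Delta\\
&+\big[\,2(v'-v)^T\Delta+\|\Delta\|^2\,\big]+2(1-e^{-t})\,v^T\Delta .
\end{aligned}
$$

The second term on the right is nonnegative by monotonicity. The bracket is at least $-\|v'-v\|^2$. The last term is at least $-2sH(v)$, because $1-e^{-t}\le s$. Consequently, for all $q$,

$$\phi_s\big(J(q)-a\big)\ \ge\ \exp\Big(-H(v)-\frac{\|v'-v\|^2}{2s}\Big)\,\phi_s(q-z'-a). \tag{2.8}$$

*Step 4: bad points with small $H$ lie in $E$.* Suppose that $v$ is bad and $H(v)\le1/8$. Since $J$ is onto, there is $z^*$ with $(v,z^*)\in\Gamma$. Since $v$ is bad, there is $(v',z')\in\Gamma$ with

$$\ell:=\|z'-z^*\|>16\,\|v'-v\| .$$

Apply (2.8) to both $(v,z^*)$ and $(v',z')$, take the larger right-hand side, and integrate over $q$. The maximum of two Gaussian densities with covariance $sI_N$ and centers at distance $\ell$ has integral $2\Phi(\ell/(2\sqrt s))$, where $\Phi$ is the standard normal distribution function. Thus

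$$1+\psi_t(v)\ \ge\ \exp\Big(-\frac18-\frac{\ell^2}{512\,s}\Big)\cdot2\Phi\Big(\frac{\ell}{2\sqrt s}\Big).$$

Let $\ell^2/32\le t\le\ell^2/16$. Since $\ell<1$, we have $t\le s\le2t$, and so $\ell^2/32\le s\le\ell^2/8$. For these $t$,

$$1+\psi_t(v)\ge e^{-3/16}\cdot2\Phi(\sqrt2)>\frac32 .$$

Take $k=\lfloor\ell^2/(16u)\rfloor$. As $u\to0$, the fraction of the times $u,2u,\dots,ku$ that lie in $[\ell^2/32,\ell^2/16]$ tends to $1/2$. The corresponding average in (2.7) therefore has lower limit at least $1/4$. Hence $v\in E_u$ for all small $u$, and $v\in E$.

By Markov's inequality, the bad set has measure at most

$$\gamma\{H>1/8\}+\gamma(E)\le16\omega+6\omega=22\omega.\qquad\square$$

In the *perturbed model*, $A$, $f$, $g$, $\bar c$ and $\bar b$ are fixed and arbitrary, and $(c,b)\sim\mathcal N((\bar c,\bar b),\sigma^2I_{n+m})$.

**COROLLARY 2.2.** *Fix a nonempty compact convex set $Z\subset\mathbb R^{n+m}$ and $p\in(0,1)$, and let $\lambda=400\,\omega(Z)/(\sigma p)$. In the perturbed model, with probability at least $1-p$, every saddle point $z^*\in Z$ satisfies*

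$$\|z-z^*\|\le\lambda\|e\|\qquad\text{for all }e\in T(z), \tag{2.9}$$

*at every $z\in Z$.*

*Proof.* The claim is trivial if $Z$ is a point. Otherwise apply Theorem 2.1 to $v=-(c,b)$ and the deterministic set $\Gamma=\{(v',z):z\in Z,\ v'\in T_0(z)\}$. For $z\in Z$, the inclusion $e\in T(z)$ is equivalent to $(v+e,z)\in\Gamma$. Remark 2.1 identifies $z^*$. $\square$

We next bound the error of one step. Let $x_\mu$ minimize $Q$, and put $y_\mu=y(x_\mu)$ and $z_\mu=(x_\mu,y_\mu)$.

**LEMMA 2.3.** *Let $z^*=(x^*,y^*)$ be a saddle point, $z^+=\mathrm{STEP}(\hat z,\mu)$, and $\rho=\|z_\mu-\hat z\|$. Then*

$$\mu(\hat z-z_\mu)\in T(z_\mu),\qquad \rho^2+\|z_\mu-z^*\|^2\le\|\hat z-z^*\|^2,\qquad\|z^+-z_\mu\|\le\frac\rho8. \tag{2.10}$$

*If $\hat z$ and $\operatorname{dom}f\times\operatorname{dom}g^*$ lie in a set of diameter $D$, then also*

$$F(x^+)-F(x^*)\le3\mu D\rho. \tag{2.11}$$

*Proof.* The inclusion restates the optimality conditions of (2.3) and (2.4). Monotonicity of $T$ then gives $(\hat z-z_\mu)^T(z_\mu-z^*)\ge0$, which is the second claim.

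The smooth part of $Q$ has a gradient with Lipschitz constant at most $L'=2L^2/\mu$. By [8, Theorem 4.4], $K$ accelerated iterations leave an objective error of at most $2L'\|\hat x-x_\mu\|^2/(K+1)^2$. Since $K\ge23L/\mu$,

$$Q(x^+)-Q(x_\mu)\le\mu\rho^2/128. \tag{2.12}$$

Let $\mathcal L_\mu(x,y)=\mathcal L(x,y)+\frac\mu2\|x-\hat x\|^2-\frac\mu2\|y-\hat y\|^2$. The point $y^+=y(x^+)$ maximizes $\mathcal L_\mu(x^+,\cdot)$, and $x_\mu$ minimizes $\mathcal L_\mu(\cdot,y_\mu)$. By strong concavity and strong convexity, for all $x$ and $y$,

$$Q(x^+)\ge\mathcal L_\mu(x^+,y)+\frac\mu2\|y-y^+\|^2,\qquad \mathcal L_\mu(x,y_\mu)\ge Q(x_\mu)+\frac\mu2\|x-x_\mu\|^2. \tag{2.13}$$

Taking $y=y_\mu$ and $x=x^+$ gives $Q(x^+)-Q(x_\mu)\ge\frac\mu2\|z^+-z_\mu\|^2$. With (2.12), this proves the third claim.

For (2.11), take $x=x^*$ and $y\in\operatorname{dom}g^*$ in (2.13), and use $\mathcal L(x^*,y_\mu)\le F(x^*)$. We obtain

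$$\mathcal L(x^+,y)-F(x^*)\le\frac\mu2\Big(\|y-\hat y\|^2-\|y-y^+\|^2+\|x^*-\hat x\|^2-\|x^*-x_\mu\|^2\Big)+\frac{\mu\rho^2}{128}.$$

The right-hand side is at most $\mu D\rho\,(\frac98+1+\frac1{128})$. Take the supremum over $y$. $\square$

**THEOREM 2.4.** *Let $z^*$ be a saddle point with $\|z_0-z^*\|\le D$, where $D>0$. Suppose that (2.9) holds whenever $\|z-z^*\|\le4D$, and put $\Lambda=1+\lambda L$. Then $z^*$ is the only saddle point, and RSPA always has $L/\mu\le16\Lambda$. For every $\epsilon\in(0,1)$, the bound $\|z^{sol}-z^*\|\le\epsilon D$ holds at all times after $\mathcal O(\Lambda\ln(2\Lambda/\epsilon))$ iterations.*

*Proof.* By (2.9) there is no other saddle point within $4D$ of $z^*$. The set of saddle points is convex, so $z^*$ is unique.

By (2.10), the length $d=\|z^+-\hat z\|$ of a step satisfies $\frac78\rho\le d\le\frac98\rho$. The first step of a round is always accepted and has $d\le\frac98D$. Hence the $k$-th accepted step of a round has

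$$d\le\tfrac94\,2^{-k}D. \tag{2.14}$$

Every center $\hat z$ is therefore within $\frac94D$ of $z_0$, and within $4D$ of $z^*$. By (2.10), $z_\mu$ is also within $4D$ of $z^*$. Applying (2.9) at $z_\mu$ gives

$$\|z^+-z^*\|\le\big(\lambda\mu+\tfrac18\big)\rho\le\tfrac87\big(\lambda\mu+\tfrac18\big)d\le2\Lambda d. \tag{2.15}$$

Suppose $\lambda\mu\le1/8$. Then (2.15) gives $\|z^+-z^*\|\le\frac27d$. The following step has length at most $\frac98\cdot\frac27d\le d/2$ and is accepted, so the round never ends. Thus every round has $\mu=L$ or $\mu>1/(16\lambda)$, and in both cases $L/\mu\le16\Lambda$.

Let $k_\epsilon=\lceil\log_2(5\Lambda/\epsilon)\rceil$. Once some round has accepted $k_\epsilon$ steps, (2.14) and (2.15) give $\|z^{sol}-z^*\|\le2\Lambda d_{\min}\le\epsilon D$ from then on. Until that time, each round makes at most $k_\epsilon$ steps, each of $\mathcal O(L/\mu)$ iterations. The values of $L/\mu$ double from round to round, so their sum is at most $32\Lambda$. $\square$

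**THEOREM 2.5.** *Consider the perturbed model with a fixed starting point $z_0$.*

*(a) Fix $D>0$ and $p\in(0,1)$. Let $Z$ be a fixed nonempty compact convex set that contains every point of $\operatorname{dom}f\times\operatorname{dom}g^*$ within $5D$ of $z_0$, and put*

$$\Lambda=1+\frac{400\,L\,\omega(Z)}{\sigma p}.$$

*Outside an event of probability at most $p$, the following holds. If there is a saddle point $z^*$ within $D$ of $z_0$, then it is unique, and for every $\epsilon\in(0,1)$ RSPA has $\|z^{sol}-z^*\|\le\epsilon D$ after $\mathcal O(\Lambda\ln(2\Lambda/\epsilon))$ iterations.*

*(b) Suppose that $z_0$ and $\operatorname{dom}f\times\operatorname{dom}g^*$ lie in a compact convex set $Z$ of diameter $D>0$. For $\epsilon\in(0,1)$, the expected number of iterations until a step returns $x^+$ with $F(x^+)-\min F\le\epsilon LD^2$ is*

$$\mathcal O\Big(\Big(1+\frac{L\,\omega(Z)}{\sigma}\Big)\ln^2\frac2\epsilon\Big).$$

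*Proof.* (a) If $T(z)\ne\emptyset$ and $\|z-z^*\|\le4D$, then $z\in Z$. Combine Corollary 2.2 and Theorem 2.4.

(b) A saddle point exists because both domains are bounded. Let $\lambda^*$ be the least constant for which (2.9) holds on $Z$. By Corollary 2.2,

$$\mathbb P(L\lambda^*>t)\le\frac{400\,L\,\omega(Z)}{\sigma t}\qquad(t>0).$$

By (2.11) and $\rho\le D$, a step reaches the required accuracy if $\mu\le\epsilon L/3$ or if $\rho\le\epsilon D/3$. By (2.14), the second condition holds once a round has accepted $\mathcal O(\ln(2/\epsilon))$ steps. By Theorem 2.4, all rounds up to that time have $L/\mu\le\min\{16(1+L\lambda^*),6/\epsilon\}$. The iteration count is therefore

$$\mathcal O\big(\min\{1+L\lambda^*,1/\epsilon\}\,\ln(2/\epsilon)\big).$$

Integrating the tail bound over $1\le t\le1/\epsilon$ shows that this minimum has expectation at most $2+400L\,\omega(Z)\,\sigma^{-1}\ln(1/\epsilon)$. $\square$

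## 3. Application to $\ell_1$-minimization and noisy recovery

Let $\mathcal C\subset\mathbb R^m$ be a closed convex set containing the origin. For positive weights $w$, consider

$$\min_{x\in\mathbb R^n}\ \sum_{i=1}^nw(i)|x(i)|\quad\text{subject to}\quad Ax-b\in\mathcal C. \tag{3.1}$$

The choice $\mathcal C=\{0\}$ gives equality constraints. The $\ell_1$, $\ell_2$ and $\ell_\infty$ balls give the relaxed constraints considered in [5]. After a change of variables, (3.1) is the unweighted problem for $A\operatorname{diag}(w)^{-1}$, so perturbing the weights amounts to perturbing the column lengths.

Problem (3.1) has the form (1.2), with $f$ the weighted norm, $c=0$, and $g$ the indicator function of $\mathcal C$. The proximal maps reduce to soft thresholding and projection onto $\mathcal C$. The next theorem needs no assumption on the size of the solution.

**THEOREM 3.1.** *Let $m\le n$, and let $A$ be any $m\times n$ matrix whose $m$ singular values lie in $[1/\kappa,1]$. Let $\|\bar b\|\le\sqrt m$, $p\in(0,1)$, and $0<\sigma\le1/\big(6\sqrt{\ln(8n/p)}\big)$. Draw*

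$$w\sim\mathcal N(\mathbf 1,\sigma^2I_n),\qquad b\sim\mathcal N(\bar b,\sigma^2I_m)$$

*independently. With probability at least $1-p$, the weights lie in $[\frac34,\frac54]$, problem (3.1) has a unique solution $x^*$, and for every $\epsilon\in(0,1)$ RSPA with $z_0=0$ and $L=1$ has $\|x^{sol}-x^*\|\le\epsilon$ after*

$$\mathcal O\Big(\frac{\kappa\sqrt{mn\ln(2n)}}{\sigma p}\ \ln\frac{\kappa n}{\sigma p\,\epsilon}\Big) \tag{3.2}$$

*iterations.*

**Remark 3.1.**

1. The conditions $\|A\|_2\le1$ and $\|\bar b\|\le\sqrt m$ fix the units, so that $\sigma$ is a relative noise level.
2. Replacing $\epsilon$ by $\epsilon/(2\sqrt n)$ gives a point that is $\epsilon$-feasible and $\epsilon$-optimal for (3.1), with the same bound (3.2).
3. Suppose that $A$ and $A^T$ can be applied in $\mathcal O(n\ln n)$ operations and linear space, and that $\mathcal C$ is one of the four sets above. Then an iteration costs $\mathcal O(n\ln n)$ operations, and RSPA stores $\mathcal O(n)$ numbers.

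*Proof.* Let $\mathcal E$ be the event that all entries of $w-\mathbf 1$ and $b-\bar b$ have magnitude at most $1/4$. Its complement has probability at most $4n\exp(-1/(32\sigma^2))\le p/2$. On $\mathcal E$ a saddle point $z^*=(x^*,y^*)$ exists, because $f$ is finite and coercive and $A$ is onto.

Write $|x|$ for the vector of absolute values. A pair $(x,y)$ is a saddle point for data $(w',b')$ with $w'>0$ exactly when

$$|A^Ty|\le w',\qquad-y^TAx=w'^T|x|,\qquad Ax-b'\in\partial g^*(y). \tag{3.3}$$

Let $\Gamma$ consist of all pairs $\big(-(w',b'),\,(|x|,y)\big)$ that satisfy (3.3) with $w'\in[\frac12,\frac32]^n$ and $\|b'\|\le\frac32\sqrt m$. This set is deterministic.

We first check that $\Gamma$ is monotone. For two of its elements, indexed by $1$ and $2$, the first two conditions in (3.3) give

$$w_1^T(|x_2|-|x_1|)\ge-y_1^TA(x_2-x_1),$$

and the same inequality with the indices exchanged. Adding the two and using the monotonicity of $\partial g^*$, we get

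$$-(w_1-w_2)^T(|x_1|-|x_2|)\ \ge\ (y_1-y_2)^TA(x_1-x_2)\ \ge\ (y_1-y_2)^T(b_1-b_2),$$

as required.

Next we bound the range of $\Gamma$. By (3.3), $\|y\|\le\kappa\|A^Ty\|\le2\kappa\sqrt n$. The point $\tilde x=A^T(AA^T)^{-1}b'$ is feasible, so $\|x\|_1\le3\|\tilde x\|_1\le5\kappa\sqrt{mn}$. Thus $(|x|,y)$ lies in

$$Z=\{t:\|t\|_1\le5\kappa\sqrt{mn}\}\times\{y:\|y\|\le2\kappa\sqrt n\},\qquad\omega(Z)\le10\kappa\sqrt{mn\ln(2n)}.$$

In particular $\|z^*\|\le D:=6\kappa\sqrt{mn}$ on $\mathcal E$. Put $\lambda=8000\,\kappa\sqrt{mn\ln(2n)}/(\sigma p)$. By Theorem 2.1 and Remark 2.1, with probability at least $1-p$ the event $\mathcal E$ occurs and every element of $\Gamma$ satisfies

$$\big\|(|x|-|x^*|,\ y-y^*)\big\|\le\lambda\,\|(w'-w,\ b'-b)\|. \tag{3.4}$$

We now deduce (2.9) with constant $2\lambda$ whenever $\|z-z^*\|\le4D$. Let $z=(x,y)$ and $e=(e_x,e_y)\in T(z)$. If $\|e\|>1/4$, the claim follows from $\lambda\ge8D$. Suppose $\|e\|\le1/4$. We have $u:=e_x-A^Ty\in\partial f(x)$. Define

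$$b'=b-e_y,\qquad w'(i)=\begin{cases}w(i)-\operatorname{sign}(x(i))\,e_x(i),&x(i)\ne0,\\ w(i)+|e_x(i)|,&x(i)=0.\end{cases}$$

Then (3.3) holds and $\|(w'-w,b'-b)\|=\|e\|$. These data define an element of $\Gamma$, so the left-hand side of (3.4) is at most $\lambda\|e\|$.

It remains to account for sign changes. Let $I=\{i:x(i)x^*(i)<0\}$ and $u^*=-A^Ty^*\in\partial f(x^*)$. Every product $(u(i)-u^*(i))(x(i)-x^*(i))$ is nonnegative, and for $i\in I$ it equals $2w(i)|x(i)-x^*(i)|$. In $e^T(z-z^*)$ the terms containing $A$ cancel, and the term from $\partial g^*$ is nonnegative. Hence

$$\frac32\sum_{i\in I}|x(i)-x^*(i)|\le(u-u^*)^T(x-x^*)\le e^T(z-z^*)\le\frac14\|z-z^*\|.$$

Outside $I$, the entries of $x-x^*$ and $|x|-|x^*|$ have equal magnitudes. Therefore

$$\|z-z^*\|\le\lambda\|e\|+\tfrac16\|z-z^*\|,$$

and so $\|z-z^*\|\le2\lambda\|e\|$. Theorem 2.4, with $\epsilon/D$ in place of $\epsilon$, gives uniqueness and (3.2). $\square$

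**Remark 3.2.** The error bound in this proof is sharp up to the logarithm when $n=2m$, $\kappa=1$ and $p$ is constant. Take $A=2^{-1/2}[I_m\ \ I_m]$, $\bar b=\mathbf 1$ and $\mathcal C=\{0\}$. The solution uses the cheaper of columns $i$ and $m+i$. Switching to the other one, with $y$ unchanged, moves the point by $2|b(i)|$ and creates a residual of norm $|w(i)-w(m+i)|$. With probability at least $1/2$, one of these differences is at most $2\sigma/m$. So with probability at least $(1-p)/2$, no constant below $3m/(4\sigma)$ is valid in (2.9).

Neither perturbation can be dropped from an error bound that is uniform over the data. With $w=\mathbf 1$ and $A$ proportional to $[1\ \ 1+\delta]$, the nonoptimal vertex has residual $\mathcal O(\delta)$ for every $b$. With $A=[1]$ and a fixed $b=\delta$, the point $z=0$ has residual $\delta$, while $|y^*|=w$.

Measurement noise alone does control the dual variable. This gives an explicit rate for the Bregman iteration [31] on the unweighted problem (1.1). In multiplier form, that iteration is

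$$x_{k+1}\in\operatorname*{argmin}_x\Big\{\|x\|_1+y_k^T(Ax-b)+\frac1{2\mu}\|Ax-b\|^2\Big\},\qquad y_{k+1}=y_k+\frac{Ax_{k+1}-b}{\mu}.$$

**COROLLARY 3.2.** *Let $A$ be as in Theorem 3.1, let $b\sim\mathcal N(\bar b,\sigma^2I_m)$ with any $\bar b$ and $\sigma>0$, and put $\lambda=400\kappa\sqrt{mn}/(\sigma p)$. With probability at least $1-p$, problem (1.1) has a unique multiplier $y^*$, and for all $\mu>0$ the exact Bregman iterates satisfy*

$$\|y_{k+1}-y^*\|\le\frac{\lambda\mu}{\sqrt{1+\lambda^2\mu^2}}\,\|y_k-y^*\|.$$

*Proof.* The set $\Gamma=\{(-Ax,y):-A^Ty\in\partial\|x\|_1\}$ is monotone. Its second components lie in the ball of radius $\kappa\sqrt n$ in $\mathbb R^m$. It contains $(-b,y^*)$ and $(-Ax_{k+1},y_{k+1})$. Theorem 2.1 with $v=-b$ gives uniqueness and

$$\|y_{k+1}-y^*\|\le\lambda\|Ax_{k+1}-b\|=\lambda\mu\|y_{k+1}-y_k\|.$$

Monotonicity gives $\|y_{k+1}-y^*\|^2+\|y_{k+1}-y_k\|^2\le\|y_k-y^*\|^2$. Combine the two inequalities, as in [25]. $\square$

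## 4. Extensions to conic programs and matrix games

**4.1. Conic programs.** Let $\mathcal K\subset\mathbb R^n$ be a closed convex cone, and consider

$$\min\{c^Tx:\ Ax=b,\ x\in\mathcal K\}. \tag{4.1}$$

This covers linear, second-order cone and semidefinite programs, with $n$ the number of scalar variables. Each iteration of RSPA needs one projection onto $\mathcal K$.

**COROLLARY 4.1.** *Fix $r>0$ and $p\in(0,1)$, and put $\Lambda=1+2000\,Lr(m+n)/(\sigma p)$. In the perturbed model, outside an event of probability at most $p$, the following holds. If (4.1) has a saddle point $z^*$ with $\|z^*\|\le r\sqrt{m+n}$, then it is unique, and for every $\epsilon\in(0,1)$ RSPA started at $0$ has $\|z^{sol}-z^*\|\le\epsilon r\sqrt{m+n}$ after $\mathcal O(\Lambda\ln(2\Lambda/\epsilon))$ iterations.*

*Proof.* Let $f$ and $g$ be the indicator functions of $\mathcal K$ and $\{0\}$. Apply Theorem 2.5(a) with $D=r\sqrt{m+n}$ and with $Z$ the ball of radius $5D$, whose width is at most $5r(m+n)$. $\square$

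For a linear program with $m\le n$, with $\mathcal O(n)$ nonzero coefficients, and with $L$, $r$, $1/\sigma$ and $1/p$ bounded, the cost is $\mathcal O(n^2\ln(n/\epsilon))$ operations. Nothing is assumed about the conditioning of the bases of $A$.

**4.2. Matrix games.** Let $S_n$ be the probability simplex in $\mathbb R^n$. The game $\min_{x\in S_n}\max_{y\in S_m}y^TBx$ has the form (2.1), with $f$ and $g^*$ the indicator functions of the simplices. The entrywise perturbation studied in [3] contains a perturbation of $(c,b)$, so our results apply to it.

**COROLLARY 4.2.** *Let $B=\bar B+\sigma G$, where $\bar B$ is arbitrary and $G$ has independent standard normal entries. Let $k=\max\{m,n\}\ge2$, $p\in(0,1)$, and*

$$\Lambda=1+\frac{1600\,\|B\|_2\sqrt{k\ln k}}{\sigma p}.$$

*With probability at least $1-p$, the game has a unique equilibrium $z^*$, and for every $\epsilon\in(0,1)$ RSPA with $L=\|B\|_2$ and $z_0\in S_n\times S_m$ has $\|z^{sol}-z^*\|\le\epsilon$ after $\mathcal O(\Lambda\ln(2\Lambda/\epsilon))$ iterations.*

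*Proof.* Let $(c,b)\sim\mathcal N(0,\frac{\sigma^2}{2k}I_{n+m})$. The covariance of the matrix $\mathbf 1c^T-b\mathbf 1^T$, viewed as a vector, has norm at most $\sigma^2(m+n)/(2k)\le\sigma^2$. We can therefore realize $B$ as

$$B=A+\mathbf 1c^T-b\mathbf 1^T,$$

with $A$ Gaussian and independent of $(c,b)$. On the simplices, $B^Ty$ differs from $A^Ty+c$ by a multiple of $\mathbf 1$, and $Bx$ differs from $Ax-b$ by a multiple of $\mathbf 1$. Every normal cone of a simplex contains all multiples of $\mathbf 1$. Hence the operator $T$ of the game equals the operator (2.2) for the data $(A,b,c)$.

Condition on $A$ and apply Corollary 2.2 with $Z=S_n\times S_m$, whose width is at most $2\sqrt{2\ln k}$. This gives (2.9) with $\lambda=1600\sqrt{k\ln k}/(\sigma p)$. Now apply Theorem 2.4 to the game with $D=2$. $\square$

## 5. Conclusion

Under Gaussian noise in the costs and the right-hand side, the error bound constant of a convex problem on a fixed compact convex set containing the solution is controlled by the Gaussian width of that set divided by the noise level. This dependence is sharp. The matrix plays no role in the proof, so the resulting linear rates hold for the structured, non-orthogonal operators that motivated SPA.

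Two questions remain open. We do not know whether the iteration bound of Theorem 2.5 is optimal among all methods that use matrix-vector products and proximal maps. Also, Remark 3.2 shows that the weights must be perturbed if the primal error bound is to hold for every matrix. It would be useful to know for which particular transforms measurement noise alone is enough.
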